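# How Much Sub-class Overlap Can Contrastive Representations Tolerate under Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Whitecross and Mirzasoleiman (2022) proved that a ridge head on contrastive representations corrects flipped labels when the sub-classes of the data are disconnected in the augmentation graph. For $\bar K$ sub-classes with overlap $\xi>0$, they gave a spectral perturbation bound of order $\bar K^{5/2}\xi$ but no recovery theorem. We determine how far their guarantee extends, with matching upper and lower bounds. With $K$ classes and symmetric noise, the largest admissible value of $\bar K\xi$ is $\Theta(K^{1/3})$ without regularization, $\Theta(K^{1/2})$ with a constant penalty, and $(1+o(1))K^{2/3}$ with the best penalty. Just above the last threshold, one graph defeats every penalty, and strongly regularized heads mislabel almost every example. Asymmetric noise does harm much earlier: its asymmetry is amplified by a factor of order $(\bar K\xi)^{3/2}$. Finally, averaging normalized representations works up to $\bar K\xi=\Theta(K)$, which is optimal among linear heads.

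## 1 Introduction

A linear head trained on frozen contrastive representations can withstand a large fraction of wrong labels. Xue et al. (2022) explained this through two properties of the augmentation graph. Edge weights inside a sub-class agree up to a factor $1+\delta$, and weights between sub-classes are at most $\xi$ times as large. For $\xi=0$ and balanced sub-classes, they showed that ridge regression with penalty $\beta$ recovers every clean training label up to the noise rate $1/(1+c_{\max})-O(\sqrt\delta/\beta)$. Here $c_{\max}$ is the largest share of a sub-class's wrong labels that goes to one class.

The case $\xi>0$ is where the number of classes should matter. Xue et al. bounded the effect of overlap on the spectrum by $O(\bar K^{5/2}\xi)$, and argued from this that datasets with more classes tolerate less noise. That bound is informative only for tiny overlap. For a thousand sub-classes it requires $\xi\ll 3\cdot10^{-8}$.

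In this work, we find the actual limits. The relevant parameter is $\kappa=\bar K\xi$. The table gives the worst-case thresholds for $\delta=0$ and symmetric noise of any rate below $(K-1)/K$.

| Property | Threshold for $\kappa$ |
|---|---|
| The bound of Xue et al. is informative | $\bar K^{-3/2}$ |
| The representation has $\bar K$ nonzero singular values | $2$ |
| Least squares recovers all labels | $\Theta(K^{1/3})$ |
| Ridge with $\beta\le1$ recovers all labels | $\Theta(\max\{K^{1/3},\sqrt{\beta K}\})$ |
| Ridge with the best $\beta$ recovers all labels | $(1+o(1))K^{2/3}$ |
| Some linear head recovers all labels | $K$ |

The $K^{2/3}$ threshold holds for every $\delta<1$. For $K=\bar K=1000$, our guarantee allows $\xi=0.099$.

Robustness thus persists long after the spectral structure that was used to explain it has disappeared. Our proof accordingly avoids eigenvector perturbation and works with the residual of the regression. We also determine the tolerance to asymmetric noise, which declines gradually with $\kappa$.

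## 2 Additional Related Work

**Augmentation graphs.** HaoChen et al. (2021) introduced the augmentation graph and the spectral contrastive loss. Their bounds, and those of HaoChen et al. (2022), concern average error when little edge weight leaves each class or cluster. We study exact recovery by a trained head, and for $\kappa>1$ most of an example's weight may leave its class. Cui et al. (2023) and Zhang et al. (2025) use structured graphs to study noisy supervision in pre-training and difficult examples, respectively. The lower bounds of Saunshi et al. (2022) come from too little overlap. We know of no earlier recovery theorem or lower bound for label flipping in the model of Xue et al. with $\xi>0$.

**Least-squares classification.** The insensitivity of least squares and of class means to symmetric noise is known (Manwani and Sastry, 2013; van Rooyen et al., 2015). Our constructions quantify two familiar effects: class masking (Hastie et al., 2009, §4.2) and hubs (Radovanović et al., 2010). Thrampoulidis et al. (2020) compare least squares with class averaging on Gaussian data. Normalizing the rows of a spectral embedding is standard (Ng et al., 2001). Our contribution is the set of thresholds and the matching constructions.

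## 3 Problem Formulation and Background

There are $K$ classes, each with $s$ sub-classes of $N$ augmented examples. Thus $\bar K=Ks$ and there are $n=\bar KN$ examples.

Labels are corrupted independently. An example in sub-class $j$ keeps its label with probability $1-\alpha$, and receives the wrong label $k$ with probability $\alpha c_{k|j}$. Let $c_{\min}$ and $c_{\max}$ be the extreme values of $c_{k|j}$ over all $j$ and all wrong labels $k$. Define the *signal* and the *asymmetry* of the noise by
$$\mu=1-\alpha-\alpha c_{\max},\qquad \nu=\alpha(c_{\max}-c_{\min}).$$
We assume $\mu>0$. Symmetric noise has $\nu=0$, and then $\mu>0$ means $\alpha<(K-1)/K$.

### 3.1 Contrastive Representations

The edge weight $w_{xy}$ is proportional to $\mathbb E_{x^*}[\mathcal A(x|x^*)\mathcal A(y|x^*)]$, where $x^*$ is a natural example and $\mathcal A(\cdot|x^*)$ is its augmentation distribution. We scale the weights so that the smallest weight inside a sub-class is $1$. Put
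$$A=(w_{xy}/N),\qquad d_x=\textstyle\sum_yA_{xy}\ge1,\qquad D=\operatorname{diag}(d_x),\qquad \bar A=D^{-1/2}AD^{-1/2}.$$
The matrix $\bar A$ is positive semidefinite, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Let $\bar A_p$ be a best rank-$p$ approximation, where $p\ge\bar K$. We consider representation matrices $F\in\mathbb R^{n\times p}$ with
$$FF^\top=G_p:=D^{1/2-\gamma}\bar A_pD^{1/2-\gamma},\qquad \gamma\in\{\tfrac12,1\}.$$

The choice $\gamma=\frac12$ is the matrix analyzed by Xue et al., and is the case described in the introduction. The outputs of the minimizer of the spectral contrastive loss differ from it by a row scaling (HaoChen et al., 2021, Lemma 3.2). They correspond to $\gamma=1$, up to a scalar that is absorbed into $\beta$. The scaling changes the exponents, so we treat both cases.

### 3.2 The Ridge Head

Given noisy one-hot labels $\hat Y$, the head minimizes $\|\hat Y-FW\|_F^2+\beta\|W\|_F^2$. Its scores are $H_p\hat Y$, where $H_p=G_p(G_p+\beta I)^{-1}$. At $\beta=0$ we take the limit, which is the projection onto the range of $G_p$. Write $G=G_n=D^{-\gamma}AD^{-\gamma}$ and $H=H_n$.

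A *margin* at $x$ is the score of its true class minus the score of another class. The head is *correct* if, for $p=n$, all expected margins are positive. It *fails at $x$* if some expected margin at $x$ is negative.

Theorem 4.4 gives correctness together with exact recovery for finite $N$ and $p$. In our counterexamples, the expected margins do not depend on $N$ or on $p\ge\bar K$. Failure there means mislabeling with probability tending to one as $N\to\infty$.

## 4 Overlap Limits Robustness

We use the two assumptions of Xue et al., written in our scaling, with $\delta,\xi\in[0,1)$.

**Assumption 4.1 (Compactness).** If $x,y,u$ lie in one sub-class, not necessarily distinct, then $w_{xu}\le(1+\delta)w_{yu}$.

**Assumption 4.2 (Distinguishability).** If $x,y$ lie in different sub-classes, then $w_{xy}\le\xi$.

Throughout, $\kappa=\bar K\xi$ and $\Lambda=1+\delta+\kappa$. Proofs are in the appendices.

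### 4.1 The Spectral Structure Disappears Early

**Theorem 4.3.** We have $\sum_{i>\bar K}\lambda_i\le2\delta\bar K$. For $\kappa\le2$, we also have $\lambda_{\bar K}\ge\frac{2-\kappa}{2+\kappa}$, and equality is attained for every even $K\ge4$.

Hence the worst-case effect of small overlap on the prominent singular values has order $\bar K\xi$. An argument that needs $\bar K$ prominent singular values cannot pass $\kappa=2$.

### 4.2 Provable Robustness with Connected Sub-classes

Let $\theta=0$ if $\delta=0$, and $\theta=1/\beta$ otherwise. Put
$$\sigma=\min\Big\{\sqrt{2K},\ \frac2{1+\beta}+\frac{2\sqrt\kappa}\beta\Big\},\qquad \Gamma=\Lambda^{2\gamma}(\max_xd_x)^{2\gamma-1},$$
with $\sigma=\sqrt{2K}$ at $\beta=0$. For $\gamma=\frac12$, we simply have $\Gamma=\Lambda$.

**Theorem 4.4 (Recovery).** Suppose that $\beta\ge8\delta$ and that, for some $\varepsilon>0$,
$$(\Lambda^\gamma+8\theta)\,\kappa\,\Big(\frac{1+\sigma}K+\frac\nu\mu\Big)\le1-\varepsilon.\tag{1}$$
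Then the head is correct. Moreover, let $V=\big((1+\theta)\Gamma/(\varepsilon\mu)\big)^2$. If $p\ge\bar K$ and $p+1-\bar K\ge144\,\delta\bar K^2V$, the head predicts all $n$ clean labels with probability at least $1-nKe^{-N/(144V)}$.

When $\delta$ is zero or sufficiently small, the condition on the dimension is just $p\ge\bar K$.

The idea is that a mislabeled example leaves a large positive residual on its sub-class. The normal equations must cancel this with negative residuals elsewhere, each of which enters with weight at most $\xi$. We show that the total residual is too small for that.

### 4.3 Symmetric Noise

Let $\kappa^*(\beta)$ be the supremum of the $\kappa$ for which the head with penalty $\beta$ is correct under symmetric noise on every admissible graph. Define $\kappa^*_{\rm best}$ in the same way, but allow $\beta$ to be chosen with full knowledge of the graph and the clean labels. Symmetric noise multiplies all expected margins by $\mu$, so neither quantity depends on $\alpha<(K-1)/K$.

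**Theorem 4.5 (Overlap thresholds).** The following hold as $K\to\infty$, uniformly in $s$.

(a) Let $\gamma=\frac12$ and $\delta=0$. Uniformly over $0\le\beta\le1$,
$$\kappa^*(\beta)=\Theta\big(\max\{K^{1/3},\sqrt{\beta K}\}\big).$$
The same holds for $0<\delta\le\beta/8$ when $K^{-1/5}\le\beta\le1$. For each fixed $\beta>0$ with $\beta\ge8\delta$, we have $\kappa^*(\beta)=\Theta_\beta(\sqrt K)$.

(b) Let $\gamma=\frac12$ and $\delta\in[0,1)$. Then
$$\kappa^*_{\rm best}=(1+o(1))K^{2/3}.$$
For fixed $\varepsilon>0$ and $\kappa=(1+\varepsilon)K^{2/3}$, there is one graph on which the head fails on an entire class for every $\beta\ge0$. For every $\beta\ge1/\varepsilon$, it fails on a $1-o(1)$ fraction of that graph's examples.

(c) Let $\gamma=1$. Then $\kappa^*(0)=\Theta(K^{1/4})$ for $\delta=0$, and $\kappa^*_{\rm best}=\Theta(K^{1/2})$ for every $\delta\in[0,1)$.

So overlap does not erode the worst-case tolerance to symmetric noise gradually. Below the threshold, the tolerance is the full $(K-1)/K$. Above it, the head can fail even on clean labels.

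Two mechanisms cause the failures. For small $\beta$, a linear dependence among many classes ties together the scores of two classes that share no edge. For large $\beta$, a class of low degree has long representation vectors and attracts its neighbors of high degree.

### 4.4 Asymmetric Noise

**Theorem 4.6 (Amplification of asymmetry).** Let $K\ge9$ and $3\le\kappa\le\sqrt K$. There is a graph with $\delta=0$ and the following property. For any probability vector on $K-1$ wrong labels, one can assign a permutation of it to each class so that the head fails on an entire class, for every $\beta\ge0$, whenever
$$\kappa(1+\kappa)^\gamma\,\nu>162\,\mu.$$
For $0<\kappa<3$, the same holds for $\beta>0$ with $162$ replaced by $81+9/\beta$.

For the converse, let $\beta\to\infty$ in (1). The head is then correct if $\kappa\Lambda^\gamma\le K/3$ and $\kappa\Lambda^\gamma\nu\le\mu/3$. Solving both conditions for $\alpha$ gives the tolerance.

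**Corollary 4.7.** For large $K$, any $\delta<1$ and $3\le\kappa\le\sqrt K/2$, the worst-case noise tolerance of the best-tuned ridge head is
$$\alpha^*=\frac1{1+c_{\max}+\Theta(\kappa^{1+\gamma})\,(c_{\max}-c_{\min})}.$$
For $\kappa<3$ and a fixed positive $\beta\ge8\delta$, the same formula holds with $\Theta_\beta(\kappa)$ in place of $\Theta(\kappa^{1+\gamma})$.

The last statement uses (1) at that fixed $\beta$. The corollary makes precise the prediction of Xue et al. that more sub-classes mean less tolerance. For example, if each class is flipped to a single other class and $\gamma=\frac12$, the tolerance falls from $1/2$ to $\Theta((\bar K\xi)^{-3/2})$.

### 4.5 Normalization Reaches the Limit of Linear Heads

**Proposition 4.8.** The head whose $k$-th weight vector is $\sum_y\hat Y_{yk}F_y/|F_y|$ is correct whenever
$$\kappa\Big(\frac1K+\frac\nu\mu\Big)<\frac1{\sqrt{1+\delta}}.$$
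Conversely, for $s\ge2$ and $\kappa=K$, there is a graph with $\delta=0$ on which no linear head has all margins positive.

Here $F_y$ is a row of $F$ and $|\cdot|$ is the Euclidean norm. For $s=1$, the value $\kappa=K$ is already the end of the admissible range. The failures in Theorem 4.5 are therefore caused by the ridge head: the representations still separate the classes.

## 5 Conclusion

The robustness found by Xue et al. extends to far larger overlap than perturbation of the spectrum suggests. For their representation it ends at $\bar K\xi=(1+o(1))K^{2/3}$, whatever the penalty. Like theirs, our results concern training examples and exact minimizers. They are worst-case statements for balanced sub-classes, and we report no experiments. Three questions remain open: the threshold for $\delta>0$ with very small $\beta$, the least sufficient dimension for $\delta>0$, and the asymmetric tolerance for $\kappa\gg\sqrt K$.

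## References

- Cui, Huang, Wang and Wang (2023). Rethinking weak supervision in helping contrastive learning. arXiv:2306.04160.
- HaoChen, Wei, Gaidon and Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156.
- HaoChen, Wei, Kumar and Ma (2022). Beyond separability: analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683.
- Hastie, Tibshirani and Friedman (2009). *The Elements of Statistical Learning*, 2nd ed.
- Kaykobad (1987). On nonnegative factorization of matrices. *Linear Algebra Appl.*
- Manwani and Sastry (2013). Noise tolerance under risk minimization. *IEEE Trans. Cybernetics.*
- Ng, Jordan and Weiss (2001). On spectral clustering: analysis and an algorithm. *NIPS.*
- Radovanović, Nanopoulos and Ivanović (2010). Hubs in space. *JMLR.*
- Saunshi et al. (2022). Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037.
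- Thrampoulidis, Oymak and Soltanolkotabi (2020). Theoretical insights into multiclass classification. arXiv:2011.07729.
- van Rooyen, Menon and Williamson (2015). Learning with symmetric label noise: the importance of being unhinged. *NIPS.*
- Xue, Whitecross and Mirzasoleiman (2022). Investigating why contrastive learning benefits robustness against label noise. *ICML*; arXiv:2201.12498.
- Zhang, Cui, Li and Wang (2025). Difficult examples hurt unsupervised contrastive learning. arXiv:2501.01317.

## A Analysis for Connected Sub-classes

Give each example mass $1/N$. Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to this measure. A sub-class has mass $1$, a class has mass $s$, and the total mass is $\bar K$. Write $\tau=s\xi=\kappa/K$ and $z_-=\max(-z,0)$. Since $D\succeq I$, we have $0\preceq G\preceq I$.

For $x$ in sub-class $B$, let $\omega_x=\int_Bw_{xu}\,du\ge1$. For $x,y\in B$, the assumptions give
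$$\frac{\omega_x}{1+\delta}\le d_y\le\Lambda\omega_x,\qquad d_x\le\Lambda d_y,\qquad w_{xx}\le(1+\delta)d_x.\tag{2}$$

The weights form a Gram matrix, $w_{xy}=\langle\psi_x,\psi_y\rangle$. If $\delta=0$, then $|\psi_x-\psi_y|^2=0$ within each sub-class. In that case the degrees, and all vectors in the range of $G$, are constant on sub-classes. In particular $G_p=G$ for $p\ge\bar K$.

### A.1 The Spectrum (Proof of Theorem 4.3)

The matrix $\bar A$ is the Gram matrix of the vectors $\psi_x/\sqrt{Nd_x}$. So $\sum_{i>\bar K}\lambda_i$ is at most the sum of their squared distances to any subspace of dimension at most $\bar K$. Take the span of one vector $\psi_r$ from each sub-class. For $x$ in the sub-class of $r$, we have $w_{xr}^2\ge w_{xx}w_{rr}/(1+\delta)^2$. The squared distance is therefore at most
$$\frac{w_{xx}-w_{xr}^2/w_{rr}}{Nd_x}\le\frac{(1+\delta)-(1+\delta)^{-1}}N\le\frac{2\delta}N.$$
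Summing over $x$ proves the first claim.

Next let $v$ take the value $v_i$ on sub-class $i$, with $\sum_iv_i^2=1$. Let $\bar w_{ij}$ be the average weight between sub-classes $i$ and $j$. Then
$$\langle v,Av\rangle\ge1-2\xi\|v_+\|_1\|v_-\|_1\ge1-\frac\kappa2,\qquad \langle v,(D-A)v\rangle=\sum_{i<j}\bar w_{ij}(v_i-v_j)^2\le\kappa.$$
Thus $\langle v,Av\rangle/\langle v,Dv\rangle\ge(2-\kappa)/(2+\kappa)$ on a space of dimension $\bar K$, and the min-max principle gives the bound.

For equality, take unit diagonal, split the classes into two halves, and join every pair of classes from opposite halves with weight $\tau$. Lemmas B.1 and B.2 realize this matrix. The sign vector of the split has eigenvalue $(2-\kappa)/(2+\kappa)$. ∎

### A.2 The Residual

For a vector $g$, put $h=Hg$ and $z=g-h$. For every $\beta\ge0$,
$$Gz=\beta h,\qquad\|z\|_2\le\|g\|_2,\qquad\|h\|_2\le\|g\|_2/(1+\beta).\tag{3}$$

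**Lemma A.1.** Let $g_0=\mathbf 1_k-\mathbf 1_{k'}$ be the difference of two class indicators. Then $\|Hg_0\|_1\le\sigma s$.

*Proof.* Since $\|g_0\|_2=\sqrt{2s}$, Cauchy–Schwarz gives $\|h\|_1\le s\sqrt{2K}$.

Now let $\beta>0$. Let $T$ be the union of the two classes and $R$ its complement. By (3), $\|h_T\|_1\le2s/(1+\beta)$. On $R$ we have $z=-h$, so $(G_{RR}+\beta I)h_R=G_{RT}z_T$. Using $d\ge1$ and $\gamma\ge\frac12$,
$$\|G_{RT}z_T\|_2^2\le\int_R\Big(\int_Tw_{yu}\,du\Big)\Big(\int_T\frac{w_{yu}z_u^2}{d_u}\,du\Big)dy\le2\tau\|z_T\|_2^2\le4\tau s.$$
Hence $\|h_R\|_1\le\sqrt{\bar K}\cdot2\sqrt{\tau s}/\beta=2s\sqrt\kappa/\beta$. ∎

**Lemma A.2.** Let $\beta\ge8\delta$, and suppose $g$ equals a constant $g_B>0$ on sub-class $B$. Put $\rho=\xi\|z\|_1$ and $\rho_-=\xi\|z_-\|_1$. For every $x\in B$,
$$(3+\beta)\,\Gamma\max(h_x,0)\ge g_B-\Lambda^\gamma\rho_--4\theta\rho.$$

*Proof.* Write $\eta=\max(h_x,0)$ and $\omega=\omega_x$. We may assume $\eta\Lambda^\gamma\le g_B$, since otherwise the claim follows from $\Gamma\ge\Lambda^\gamma$.

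Put $\phi=D^\gamma h$ and $\zeta=D^{-\gamma}z$. Then (3) reads $\int w_{yu}\zeta_u\,du=\beta\phi_y$. Taking $y=x$ and separating the part outside $B$ gives
$$J:=\int_Bw_{xu}\zeta_u\,du\le\beta\eta d_x^\gamma+\rho_-.\tag{4}$$

Let $\Delta=\max_{y\in B}(\phi_y-\phi_x)/d_y^\gamma\ge0$. By (2), $h_y\le\eta\Lambda^\gamma+\Delta$ on $B$. So on $B$,
$$z_y\ge q:=g_B-\eta\Lambda^\gamma-\Delta\ge-\Delta.$$
If $q\ge0$, then $J\ge q\omega/(\Lambda\omega)^\gamma$. Combining this with (4) and $d_x\le\Lambda\omega$ gives
$$q\le\beta\eta\Lambda^{2\gamma}\omega^{2\gamma-1}+\Lambda^\gamma\rho_-\le\beta\eta\Gamma+\Lambda^\gamma\rho_-.\tag{5}$$
If $q<0$, then (5) is trivial.

It remains to bound $\Delta$. If $\delta=0$, then $\Delta=0$. Otherwise let $d_B=\min_{y\in B}d_y$. For $y,u\in B$ we have $|w_{yu}-w_{xu}|\le\delta w_{xu}$. Subtracting the equations at $y$ and $x$, and using $z\ge-\Delta$ on $B$, we get
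$$\beta(\phi_y-\phi_x)\le\delta\int_Bw_{xu}|\zeta_u|\,du+\rho\le\delta\big(J+2\Delta\omega d_B^{-\gamma}\big)+\rho.$$
Insert (4) and divide by $d_y^\gamma$. Since $\omega/d_B^{2\gamma}\le2$ and $4\delta\le\beta/2$,
$$\beta\Delta\le\beta\eta\Lambda^\gamma+2\rho+\beta\Delta/2.$$
In both cases $\Delta\le2\eta\Lambda^\gamma+4\theta\rho$. Substituting into (5) completes the proof. ∎

### A.3 Accuracy under Label Flipping (Proof of Theorem 4.4)

Fix $x$ in class $k$ and another class $k'$. Let $\hat g$ be column $k$ of $\hat Y$ minus column $k'$, and let $g=\mathbb E\hat g$. The vector $g$ is constant on sub-classes and is at least $\mu$ on class $k$. It has the form $g=\mu g_0+e$ with $\|e\|_\infty\le\nu$.

*Expected margin.* We have $z=\mu g_0-\mu Hg_0+(I-H)e$ and $\|(I-H)e\|_1\le\sqrt{\bar K}\|e\|_2\le\nu\bar K$. By Lemma A.1,
$$\rho_-\le\rho_0:=\mu\tau(1+\sigma)+\nu\kappa,\qquad\rho\le2\rho_0.$$
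Lemma A.2 and (1) now give
$$(Hg)_x\ge m_0:=\frac{\varepsilon\mu}{(3+\beta)\Gamma}>0,$$
so the head is correct.

*Finite dimension.* Only $\delta>0$ needs an argument. In that case $1/(\beta m_0)\le3\sqrt V$. Since $0\preceq G-G_p\preceq\lambda_{p+1}I$, the matrix
$$E=H-H_p=\beta(G_p+\beta I)^{-1}-\beta(G+\beta I)^{-1}$$
satisfies $0\preceq E\preceq H\preceq G/\beta$. By the resolvent identity, its operator norm is at most $\lambda_{p+1}/\beta$. We have $G_{xx}\le2/N$ by (2), and $\lambda_{p+1}\le2\delta\bar K/(p+1-\bar K)$ by Theorem 4.3. Using $|g|^2\le n$,
$$|(Eg)_x|\le\sqrt{E_{xx}\,g^\top Eg}\le\frac{2\bar K}\beta\sqrt{\frac\delta{p+1-\bar K}}\le\frac{m_0}2.$$

*Fluctuations.* If $\delta>0$, then $H_p^2\preceq G/\beta^2$, so $(H_p^2)_{xx}\le2/(N\beta^2)$. If $\delta=0$, then $H$ factors through averaging over sub-classes, so $(H^2)_{xx}\le1/(N(1+\beta)^2)$. Both bounds are at most $18Vm_0^2/N$. The entries of $\hat g$ are independent and lie in $[-1,1]$, so Hoeffding's inequality gives
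$$\Pr\big[(H_p(\hat g-g))_x\le-m_0/2\big]\le e^{-N/(144V)}.$$
A union bound over $x$ and $k'$ finishes the proof. ∎

## B Matching Constructions

### B.1 From Matrices to Augmentations

Our examples must come from actual augmentation distributions. A matrix is *completely positive* if it is a finite sum of matrices $vv^\top$ with $v\ge0$.

**Lemma B.1.** Let $M$ be a completely positive $K\times K$ matrix with smallest diagonal entry $1$ and off-diagonal entries at most $\tau$. For all $s$ and $N$, there is an augmentation graph with $\delta=0$ and $\xi=\tau/s$ on which $G$ acts on class-constant vectors as $D^{-\gamma}MD^{-\gamma}$, where $D=\operatorname{diag}(M\mathbf1)$.

*Proof.* For each term $vv^\top$ of $M$, choose independent uniform sub-classes $j_k$, one in each class $k$, and form $\sqrt s\sum_kv_ke_{j_k}$. Sum the expected outer products. The result $M'$ is a completely positive $\bar K\times\bar K$ matrix. Its entries are $M_{kk}$ on the diagonal, $0$ between different sub-classes of one class, and $M_{kk'}/s$ between sub-classes of classes $k\ne k'$.

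Write $M'=\sum uu^\top$ with nonzero $u\ge0$. Create one natural example for each $u$, with probability proportional to $(\sum_ju_j)^2$. Its augmentation picks sub-class $j$ with probability proportional to $u_j$, and then a uniform example in it. The resulting weights are proportional to the entries of $M'$. The degrees and the action on class-constant vectors are those of $M$. ∎

We therefore work with $K\times K$ matrices, for which $\kappa=K\tau$. Blocks can be combined by direct sums, and unused classes are isolated with diagonal entry $1$. The next lemma is a rescaled form of a result of Kaykobad (1987).

**Lemma B.2.** A symmetric nonnegative matrix $M$ is completely positive if some positive vector $y$ satisfies $M_{ii}y_i\ge\sum_{j\ne i}M_{ij}y_j$ for all $i$.

*Proof.* Subtracting $\sum_{i<j}M_{ij}y_iy_j(e_i/y_i+e_j/y_j)(e_i/y_i+e_j/y_j)^\top$ leaves a nonnegative diagonal matrix. ∎

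Under symmetric noise, the expected margin of class 1 against class 2 is $\mu(H_{11}-H_{12})$. For $\beta>0$, let $T=\{1,2\}$, let $R$ be its complement, and put
$$\tilde G=G_{TT}-G_{TR}(G_{RR}+\beta I)^{-1}G_{RT}.$$
Then $0\preceq\tilde G\preceq G_{TT}$, and block inversion gives $H_{TT}=I-\beta(\tilde G+\beta I)^{-1}$. Hence
$$H_{11}-H_{12}=\frac{\det\tilde G/\beta+\tilde G_{11}-\tilde G_{12}}{\det\tilde G/\beta+\operatorname{tr}\tilde G+\beta}.\tag{6}$$

### B.2 Hubs Defeat Large Penalties

Take a clique of $qr$ classes, split into $q$ groups of size $r$. Add $q$ *hub* classes, each joined to all members of one group. All edges have weight $\tau$, and all diagonal entries are $1$.

**Lemma B.3.** If $\tau\le\frac12$ and $r\tau\le1$, this matrix is completely positive. The head fails on every clique class whenever
$$\tau\Big(\frac{1+qr\tau}{1+r\tau}\Big)^\gamma\Big(1-\frac1{\beta\sqrt q}\Big)>1+\frac1\beta.\tag{7}$$

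*Proof.* Subtracting $\tau\mathbf1\mathbf1^\top$ on the clique leaves a nonnegative diagonally dominant matrix, so Lemma B.2 applies.

Let class 1 be in the clique and let class 2 be its hub. Their degrees are $d_1=1+qr\tau$ and $d_2=1+r\tau$, and $G_{12}/G_{11}=\tau(d_1/d_2)^\gamma$. The rows satisfy
$$|G_{1R}|\le\sqrt{qr}\,\tau/d_1\le(qr)^{-1/2},\qquad|G_{2R}|\le\sqrt r\,G_{12}.$$
So $\tilde G_{12}\ge G_{12}(1-1/(\beta\sqrt q))$. Both $\tilde G_{11}$ and $\det\tilde G$ are at most $G_{11}$. Under (7), the numerator of (6) is therefore negative. ∎

### B.3 Masking Defeats Small Penalties

Take classes 1 and 2 and two further sets $P,P'$ of $L$ classes each. Let
$$0<a\le1/\sqrt2,\qquad a'=a/4,\qquad b=\sqrt{(1-a^2)(1-a'^2)}\ge2/3.$$
The matrix $M^\circ$ has unit diagonal and three kinds of edges:

- weight $a/\sqrt L$ between class 1 and each class in $P$;
- weight $b/L$ between each class in $P$ and each class in $P'$;
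- weight $a'/\sqrt L$ between each class in $P'$ and class 2.

Obtain $M$ by multiplying row 2 and column 2 by $t\ge1$.

**Lemma B.4.** Suppose $a\sqrt L\ge2t$. Then $M$ is completely positive, with off-diagonal entries at most $ta/\sqrt L$. The head fails on class 1 for every $\beta\ge0$ satisfying
$$810(1+\beta)\big(\beta+16t(a\sqrt L)^{-2\gamma}\big)\le t^{1-\gamma}a^2.\tag{8}$$

*Proof.* Put $c=\sqrt{(1-a^2)/(1-a'^2)}$. Lemma B.2 applies to $M^\circ$ with $y$ equal to $a,\ 1/\sqrt L,\ c/\sqrt L,\ a'c$ on $1,P,P',2$, respectively. Rescaling a row and column preserves complete positivity. The bound on the entries follows from $a\sqrt L\ge1$.

The degrees are $d_1=1+a\sqrt L$ and $d_2=t(t+a\sqrt L/4)$, and $d_P,d_{P'}\le3$. For $\beta>0$, define
$$\pi=1+\beta d_P^{2\gamma},\qquad\pi'=1+\beta d_{P'}^{2\gamma},\qquad U=\pi\pi'-1,\qquad Q=\pi\pi'-b^2.$$
Then $U\le81\beta(1+\beta)$. On the normalized indicators of $P$ and $P'$, the matrix $M_{RR}+\beta D_R^{2\gamma}$ acts as $\left(\begin{smallmatrix}\pi&b\\b&\pi'\end{smallmatrix}\right)$. Consequently $\tilde G=S\tilde MS$, where
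$$S=\operatorname{diag}(d_1^{-\gamma},\,td_2^{-\gamma}),\qquad\tilde M=\frac1Q\begin{pmatrix}Q-a^2\pi'&aa'b\\aa'b&Q-a'^2\pi\end{pmatrix}.$$
Using $1-b^2=a^2+a'^2-a^2a'^2$, we obtain
$$Q\tilde M_{11}\le U+\frac{a^2}{16},\qquad Q\tilde M_{12}\ge\frac{a^2}6,\qquad Q\det\tilde M=U-a^2(\pi'-1)-a'^2(\pi-1)\le U.$$
The diagonal entries of $S$ satisfy $S_2/S_1\ge t^{1-\gamma}$ and $S_2^2\le16t(a\sqrt L)^{-2\gamma}$. By (8), the numerator of (6), multiplied by $Q/S_1^2$, is at most
$$\frac U\beta(S_2^2+\beta)+\frac{a^2}{16}-\frac{t^{1-\gamma}a^2}6\le t^{1-\gamma}a^2\Big(\frac1{10}+\frac1{16}-\frac16\Big)\le-\frac{a^2}{240}.$$

Finally, suppose (8) holds at $\beta=0$. The same estimate then holds up to $o(1)$ as $\beta\downarrow0$. Meanwhile $Q\to1-b^2>0$, and the denominator of (6) stays bounded. So the limiting margin is strictly negative. ∎

### B.4 The Thresholds (Proof of Theorem 4.5)

The constructions have $\delta=0$, so they are admissible for every $\delta$. For the guarantees we apply (1) with $\nu=0$. We may assume $\kappa\ge1$ there, since Assumption 4.2 is monotone in $\xi$.

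*(a)* For $\delta=0$ and $\beta\le1$, the left side of (1) is
$$O\big(\min\{\kappa^{3/2}/\sqrt K,\ \kappa^2/(\beta K)\}\big).$$
This proves the guarantee. For $\delta>0$, there is an additional term $O(\kappa^{3/2}/(\beta^2K))$. At $\kappa=c\sqrt{\beta K}$ it equals $O(c^{3/2}\beta^{-5/4}K^{-1/4})$, which is small when $c$ is small and $\beta\ge K^{-1/5}$. For fixed $\beta>0$, the left side is $O_\beta(\kappa^2/K)$.

For the counterexample with $\beta\le1$, take $L=\lfloor K/2\rfloor-1$ and $a=\max\{\sqrt{\beta/2},\,CL^{-1/6}\}$. Condition (8) follows from
$$1620\,(2+16t/C^3)\le\sqrt t.$$
This holds if we first choose a large constant $t$ and then a large constant $C$. The other hypotheses of Lemma B.4 hold for large $K$. The overlap is $\kappa=Kta/\sqrt L=O(\max\{\sqrt{\beta K},K^{1/3}\})$.

Similarly, fix any $\beta_0$ and take $a=1/\sqrt2$ with $t=t(\beta_0)$ large. For large $L$, this gives one block, with off-diagonal entries $O_{\beta_0}(L^{-1/2})$, that defeats all $\beta\in[0,\beta_0]$. This proves the claim for fixed $\beta$.

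*(b)* As $\beta\to\infty$, both $\sigma$ and $\theta$ tend to zero. So (1) holds for large $\beta$ whenever $\kappa(2+\kappa)^\gamma<K$. For $\gamma=\frac12$, this gives $\kappa^*_{\rm best}\ge(1-o(1))K^{2/3}$.

Now let $\tau=(1+\varepsilon)K^{-1/3}$. Use the last block from (a) with $\beta_0=1/\varepsilon$ and $L=\lceil K^{3/4}\rceil$. It occupies $o(K)$ classes, and its off-diagonal entries are $O_\varepsilon(K^{-3/8})=o(\tau)$.

On the remaining classes, place the hub block with $r=\lceil K^{1/4}\rceil$ and $q$ as large as possible. Then $r\tau\to0$, $q\to\infty$ and $qr=(1-o(1))K$. Uniformly over $\beta\ge1/\varepsilon$, the left side of (7) tends to $(1+\varepsilon)^{3/2}$, while the right side is at most $1+\varepsilon$. So the head fails on all $qr$ clique classes for these $\beta$. The masking block covers the other values of $\beta$.

*(c)* At $\beta=\delta=0$, the left side of (1) is $O(\kappa^2/\sqrt K)$. Conversely, (8) holds at $\beta=0$ with $t=1$, $L=\lfloor K/2\rfloor-1$ and $a=CL^{-1/4}$ for a large constant $C$. This gives failure at $\kappa=O(K^{1/4})$.

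For the best penalty, the condition $\kappa(2+\kappa)<K$ from (b) gives the guarantee. For the counterexample, take the masking block with $t=1$, $a=1/\sqrt2$ and $L=\lfloor K/4\rfloor$. For large $K$, it satisfies (8) for all $\beta\le10^{-4}$. On the other classes, place the hub block with $\tau=C/\sqrt K$, $r=\lceil K^{1/4}\rceil$ and maximal $q$. Uniformly over $\beta\ge10^{-4}$, the left side of (7) tends to $C^2/2$. This exceeds $1+10^4$ for a large constant $C$. ∎

### B.5 Asymmetric Noise (Proof of Theorem 4.6)

Use the matrix $M^\circ$ of Section B.3 with new parameters:
$$L=\lfloor K/2\rfloor-1\ge K/3,\qquad a=\tau\sqrt L\le1/\sqrt2,\qquad a'=0.$$
Class 2 is now isolated. Set $b=\sqrt{1-a^2}$ if $\kappa\ge3$, and $b=0$ otherwise. In both cases, all off-diagonal entries are at most $\tau$. Lemma B.2 applies with $y$ equal to $a,\ 1/\sqrt L,\ \sqrt{(1-a^2)/L}$ on $1,P,P'$. Put $\ell=a\sqrt L\ge\kappa/3$, so that $d_1=1+\ell$.

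Assign the flip probabilities as follows:

- Class 1 sends the share $c_{\max}$ to class 2.
- Each class in $P$ sends $c_{\max}$ to class 2 and $c_{\min}$ to class 1.
- Each class in $P'$ does the reverse.

The expected difference $g$ between label columns 1 and 2 then equals $\mu,-\nu,\nu$ on $1,P,P'$.

Let $\beta>0$, and define $\pi,\pi',U,Q$ as before. On the normalized indicators of $1,P,P'$, the matrix $M^\circ+\beta D^{2\gamma}$ acts as
$$X=\begin{pmatrix}1+\beta d_1^{2\gamma}&a&0\\a&\pi&b\\0&b&\pi'\end{pmatrix}\succ0.$$
We have $\det X=(1+\beta d_1^{2\gamma})Q-a^2\pi'$, and the first row of $X^{-1}$ is $(Q,-a\pi',ab)/\det X$. The expected margin is $h=g-\beta D^\gamma(M^\circ+\beta D^{2\gamma})^{-1}D^\gamma g$. Therefore
$$h_1\det X=\mu(Q-a^2\pi')-\beta\nu\ell d_1^\gamma\big(\pi'd_P^\gamma+bd_{P'}^\gamma\big)\le\mu(Q-a^2\pi')-\beta\pi'\nu\,\frac{\kappa(1+\kappa)^\gamma}9.$$

If $\kappa\ge3$, then $Q-a^2\pi'\le U\le18\beta\pi'$, so $h_1<0$ under the stated condition. Since $\det X=O(\beta)$ as $\beta\downarrow0$, the margin remains strictly negative at $\beta=0$.

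If $\kappa<3$, then $Q-a^2\pi'\le(1+9\beta)\pi'$, which gives the second claim. ∎

### B.6 The Limit of Linear Heads (Proof of Proposition 4.8)

Let $g$ be as in Section A.3. The expected margin at $x$ is a positive multiple of $\int w_{xy}w_{yy}^{-1/2}g_y\,dy$. The coefficient $w_{xy}w_{yy}^{-1/2}$ is at least $(1+\delta)^{-1/2}$ on the sub-class of $x$, and lies in $[0,\xi]$ elsewhere. The integral is therefore at least
$$\frac{\mu}{\sqrt{1+\delta}}-\xi\|g_-\|_1\ge\frac{\mu}{\sqrt{1+\delta}}-\mu\tau-\nu\kappa>0.$$

For the converse, apply Lemma B.1 to $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)\oplus I_{K-2}$. Then $\xi=1/s$, $\kappa=K$ and $G(\mathbf1_1-\mathbf1_2)=0$. So classes 1 and 2 have the same mean representation, and no linear function is positive on one and negative on the other. ∎
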